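# The sorting trick is minimax optimal in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel can be made permutation invariant by averaging over all permutations or, far more cheaply, by sorting its arguments. Chaimanowong and Zhu bounded the error of interpolation with a sorted $C^\nu$ kernel on $[0,1]^d$. Their bounds grow with $d$, deteriorate near the diagonals, and require a sample size superexponential in $d$. We determine the optimal errors over this class of kernels for all sample sizes $n\ge2$ and all dimensions $d$, up to constants depending only on $\nu$. Let $R=d(n^{1/d}-1)$. Under the uniform measure, the optimal squared $L^2$ error has order $n^{-1}R^{-\nu}$, and sorted interpolation attains it with a suitable design. The optimal integrated squared point-wise error has order $R^{-\nu}$, and independent samples attain it. No method, including group averaging, improves either order. We also prove a sharp fill distance bound with no loss near the diagonals, and a sharp eigenvalue bound.

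## 1 Introduction

A function $f$ on $\mathcal X=[0,1]^d$ is *permutation invariant* if reordering the coordinates does not change its value. Such a function is determined by its restriction to the simplex
$$\mathcal X^{\rm sort}=\{x\in\mathcal X: x^1\ge\dots\ge x^d\}.$$
The *sorting trick* approximates $f$ by interpolating its values on a design $X=\{x_i\}_{i=1}^n$ with the kernel $\mathcal K^{\rm sort}=\mathcal K(\operatorname{sort}\cdot,\operatorname{sort}\cdot)$. This avoids a sum over $d!$ permutations, but the sorted kernel is usually not differentiable.

Chaimanowong and Zhu [4, Theorems 3.7 and 3.8] proved point-wise and $L^2$ bounds for this method when $\mathcal K\in C^\nu$, in terms of the Euclidean fill distance $h$ of the sorted design. They asked how a design should be chosen to gain the most from sorting. We improve both theorems and determine how much a design can gain.

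The table compares squared errors under the uniform measure, with the kernel normalized as in [4] and with factors depending only on $\nu$ omitted. Here $h_\infty\le h$ is the fill distance in the maximum norm.

| | Bound in [4] | This paper |
|---|---|---|
| Condition on the design | $h\le c_\nu d^{-5/2}$ | $h_\infty\le c_\nu$ |
| Point-wise, away from the diagonals | $d^{2\nu}h^\nu$ | $d^\nu h_\infty^\nu$ |
| Point-wise, near the diagonals | $d^{4\nu}h^\nu$ | $d^\nu h_\infty^\nu$ |
| $L^2$, suitable design, large $n$ | $d^{3\nu/2}n^{-\nu/d}$ | $d^{-\nu/2}n^{-1-\nu/d}$ |

Our main result needs no lower bound on the sample size beyond $n\ge2$. For kernels whose directional derivatives up to order $\nu$ are bounded by one, the optimal squared $L^2$ error has order
$$\frac1{nR_{n,d}^{\nu}},\qquad R_{n,d}:=d(n^{1/d}-1)\asymp\min\{d,\log n\}\,n^{1/d}.$$
Without invariance it is at least of order $n^{-1-\nu/d}$. Sorting therefore gains a factor $\min\{d,\log n\}^\nu$, which is large long before $n$ is exponential in $d$.

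The fill distance does not explain this rate. By a volume comparison, every design has $h\gtrsim d^{-1/2}n^{-1/d}$. When $n\ge e^d$, this exceeds $1/R_{n,d}$ by a factor of order $\sqrt d$. Our proof instead expresses the sorted vector through independent variables indexed by a binary tree.

Optimality here refers to the worst case over the class of kernels, and a particular kernel may admit faster rates. We do not optimize the dependence on $\nu$. For small $d$, the numerical constants of [4] are better than ours.

**Related Works.** The gain from group averaging in kernel regression is studied in [3, 18], and [19] compares it with canonicalization. Sverdlov et al. [17] show that sorting attains the covering numbers of the quotient space and deduce generalization bounds. Polynomial approximation of symmetric functions of many variables is treated in [2].

For fixed $d$, the eigenvalue exponent $1+\nu/d$ for smooth positive definite kernels goes back to Kühn [12]. The theorem of Dolbeault, Krieg and Ullrich [9], made constructive in [6], converts eigenvalue bounds into sampling bounds. The exponent alone is therefore not new. Likewise, Krieg and Sonnleitner [11] obtain logarithm-free rates from random points for Sobolev functions in fixed dimension. What is new here is the sharp joint dependence on $n$ and $d$, with matching lower bounds for smooth invariant functions.

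Several ideas in the proofs come from elsewhere:

- Tensor expansions give logarithmic rates for Lipschitz operators under Gaussian and product measures [1, 13]. Our expansion is in that spirit, and our tree is the analogue for order statistics of Lévy's midpoint construction.
- Random grouping of variables is a standard device in noise sensitivity [15].
- Lemma 3.2 combines norming sets [20, Chapter 3], random grid points of a simplex [7, 8], and Markov's inequality in a reciprocal parameter [5].
- The lower bounds use random Fourier features [16].

**Notation.** Coordinates carry superscripts and samples carry subscripts. We write $|\cdot|$ for the Euclidean norm of a vector and $\pi_\nu$ for the polynomials of total degree at most $\nu$. The constants $C,C_0,C_1$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\nu$. We always assume $n\ge2$.

With $k=\min\{d,\log n\}$, the inequalities $\frac12\min\{1,t\}\le1-e^{-t}\le\min\{1,t\}$ give
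$$\tfrac12kn^{1/d}\le R_{n,d}\le kn^{1/d},\qquad R_{m,d}\ge\tfrac14(m/n)^{1/d}R_{n,d}\quad(\sqrt n\le m\le n).\tag{1}$$
Also, $\log n\le R_{n,d}\le n$.

## 2 The sorted RKHS

**Assumption 1.** The kernel $\mathcal K\in C^\nu(\mathcal X\times\mathcal X)$ is nonzero and positive semidefinite, and $\nu\ge1$ is an integer.

Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), let $\mathcal H^{perm}$ be the subspace of invariant functions, and put $\Phi(x)=\mathcal K(\cdot,x)$. The RKHS of $\mathcal K^{\rm sort}$ is $\mathcal H^{\rm sort}=\{g\circ\operatorname{sort}:g\in\mathcal H\}$, with the quotient norm.

Let $\Pi_X$ be the orthogonal projection onto $\operatorname{span}\{\Phi(\operatorname{sort}x_i)\}$. The minimal norm interpolant of $f\in\mathcal H^{perm}$ in $\mathcal H^{\rm sort}$ is $\hat f_n^{\rm sort}=(\Pi_Xf)\circ\operatorname{sort}$. Hence
$$|f(x)-\hat f_n^{\rm sort}(x)|\le\|f\|_{\mathcal H}P_X(x),\qquad P_X(x):=\|(I-\Pi_X)\Phi(\operatorname{sort}x)\|_{\mathcal H}.\tag{2}$$

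We measure smoothness by
$$L_j:=\sup_{x,y\in\mathcal X}\ \sup_{|u_1|,\dots,|u_j|\le1}|D_x^j\mathcal K(x,y)[u_1,\dots,u_j]|,\qquad L:=\max_{0\le j\le\nu}L_j.$$
For a Gaussian kernel of fixed bandwidth, $L$ is bounded independently of $d$. The constant used in [4] is
$$C_{\mathcal K,\nu}=\max_{|\alpha|+|\beta|=\nu}\frac{\|\partial_1^\alpha\partial_2^\beta\mathcal K\|_\infty}{\alpha!\beta!}.$$
Since $\|u\|_1\le\sqrt d\,|u|$, we have
$$L_\nu\le\nu!\,d^{\nu/2}C_{\mathcal K,\nu}.\tag{3}$$

**Lemma 2.1.** (i) *Let $z,z_i\in\mathcal X$. If $\sum_ic_ip(z_i)=0$ for all $p\in\pi_{\nu-1}$, then*
$$\Big\|\sum_ic_i\Phi(z_i)\Big\|_{\mathcal H}^2\le\frac{L_\nu}{\nu!}\Big(\sum_i|c_i|\Big)\Big(\sum_i|c_i|\,|z_i-z|^\nu\Big).$$
(ii) *If $1\le j\le\nu$ and all the points below lie in $\mathcal X$, then*
$$\Big\|\sum_{I\subset\{1,\dots,j\}}(-1)^{|I|}\Phi\Big(z+\sum_{i\in I}w_i\Big)\Big\|_{\mathcal H}^2\le2^jL_j\prod_{i=1}^j|w_i|.$$

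**Proof:** For any coefficients,
$$\Big\|\sum_i c_i\Phi(z_i)\Big\|_{\mathcal H}^2\le\Big(\sum_i|c_i|\Big)\sup_y\Big|\sum_i c_i\mathcal K(z_i,y)\Big|.$$
For (i), apply Taylor's theorem to $\mathcal K(\cdot,y)$ at $z$. For (ii), write the iterated difference of $\mathcal K(\cdot,y)$, up to sign, as an integral of $D_x^j\mathcal K[w_1,\dots,w_j]$ over $[0,1]^j$. $\square$

## 3 A dimension-uniform theory for sorting-based approximation

### 3.1 Approximation error

**Assumption 2.** The probability measure $\mathbb P$ on $\mathcal X$ has a density with values in $[\underline\rho,\bar\rho]\subset(0,\infty)$.

Both assumptions are in force from now on.

**Definition 3.1.** The *sorted fill distance in the maximum norm* is
$$h_\infty=\sup_{x\in\mathcal X^{\rm sort}}\min_i\|x-\operatorname{sort}x_i\|_\infty.$$

The loss near the diagonals in [4] comes from the narrow interior cones of $\mathcal X^{\rm sort}$. The next lemma uses no cone condition. Put
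$$M=32\nu^4,\qquad\eta=(64\nu^2M)^{-1}=2^{-11}\nu^{-6}.$$

**Lemma 3.2 (Local polynomial reproduction).** *Let $x\in\mathcal X^{\rm sort}$ and let $q\ge1$ be an integer. There is a set $Y_{x,q}\subset\mathcal X^{\rm sort}\cap[\eta/q,1-\eta/q]^d$ of at most $(M+1)^d$ points with the following property. If each point of $Y_{x,q}$ is within $\eta/q$ of $\operatorname{sort}X$ in the maximum norm, then there are weights $u_i$ such that*

- $\sum_iu_ip(\operatorname{sort}x_i)=p(x)$ *for all* $p\in\pi_\nu$,
- $\sum_i|u_i|\le2$,
- $u_i=0$ *whenever* $\|x-\operatorname{sort}x_i\|_\infty>1/q$.

The proof is in the appendix. When the hypothesis of the lemma holds, Lemma 2.1(i) gives
$$P_X(x)^2\le\Big\|\Phi(x)-\sum_iu_i\Phi(\operatorname{sort}x_i)\Big\|_{\mathcal H}^2\le\frac{6L_\nu}{\nu!}\Big(\frac{\sqrt d}q\Big)^\nu.\tag{4}$$

**An overview of the main results.** Theorem 3.3 treats arbitrary designs, and Theorem 3.4 gives the optimal $L^2$ bound. Section 3.2 shows that both are sharp, and Section 3.3 treats independent samples. The bounds involving $R_{n,d}$ use Theorem 4.1, whose proof does not depend on this section. We write $\lambda_1^{\rm sort}\ge\lambda_2^{\rm sort}\ge\cdots$ for the eigenvalues of the integral operator of $\mathcal K^{\rm sort}$ on $L^2(\mathbb P)$, and $\Lambda_m=\sum_{j>m}\lambda_j^{\rm sort}$.

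**Theorem 3.3 (Point-wise approximation error).** *If $h_\infty\le\eta$, then for every $f\in\mathcal H^{perm}$ with $\|f\|_{\mathcal H}\le1$ and every $x\in\mathcal X$,*
$$|f(x)-\hat f_n^{\rm sort}(x)|^2\le\frac{6L_\nu}{\nu!}\big(2^{12}\nu^6\sqrt d\,h_\infty\big)^\nu\le6C_{\mathcal K,\nu}\big(2^{12}\nu^6d\,h_\infty\big)^\nu.$$
*The same bounds hold for the squared $L^2$ error under any probability measure.*

**Proof:** Take $q=\lfloor\eta/h_\infty\rfloor$. Then $h_\infty\le\eta/q$ and $1/q\le2h_\infty/\eta$. Apply (4) at $\operatorname{sort}x$, and then use (2) and (3). $\square$

**Theorem 3.4 (Approximation error in $L^2(\mathbb P)$).** *For every $n\ge2$ and $d\ge1$ there is a design of $n$ points, depending on $\mathcal K$ and $\mathbb P$, such that*
$$\|f-\hat f_n^{\rm sort}\|^2_{L^2(\mathbb P)}\lesssim\frac{\bar\rho\,L}{n\,R_{n,d}^\nu}\,\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H^{perm}.$$
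*If $n\ge C^d$, then $L$ can be replaced by $L_\nu$. In that case the bound is $\lesssim\bar\rho\,C_{\mathcal K,\nu}\,d^{-\nu/2}n^{-1-\nu/d}\|f\|^2_{\mathcal H}$.*

**Proof:** We use [9, Theorem 1], which provides a universal integer $c_0$ with the following property. For a separable RKHS whose integral operator has summable eigenvalues $\lambda_j$, and for every $m\ge1$,
$$\inf_{x_i,\ \varphi_i\in L^2}\ \sup_{\|g\|\le1}\Big\|g-\sum_{i=1}^{c_0m}g(x_i)\varphi_i\Big\|_{L^2}^2\le\frac1m\sum_{j>m}\lambda_j.$$

Suppose $n\ge4c_0^2$, and apply this to $\mathcal H^{\rm sort}$ with $m=\lfloor n/c_0\rfloor\ge\sqrt n$. By Theorem 4.1 and (1), some linear rule using $n$ points has squared worst-case error $\lesssim\bar\rho Ln^{-1}R_{n,d}^{-\nu}$. Take those points as the design.

The residual $f-\hat f_n^{\rm sort}=((I-\Pi_X)f)\circ\operatorname{sort}$ has $\mathcal H^{\rm sort}$-norm at most $\|f\|_{\mathcal H}$ and vanishes on the design. The rule maps it to zero, so its $L^2$ norm obeys the stated bound.

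For $n<4c_0^2$, use $P_X^2\le L_0$ and $R_{n,d}\le n$. The last assertion follows from the corresponding assertion of Theorem 4.1, together with (1) and (3). $\square$

### 3.2 Extremal examples

For a design $X$, put
$$\mathcal N_X=\{f\in\mathcal H^{perm}:\|f\|_{\mathcal H}\le1,\ f|_X=0\}.$$
If $f\in\mathcal N_X$, then $f$ and $-f$ give the same data. So every deterministic method using these data has worst-case error at least $|f(x)|$ at $x$, and at least $\|f\|_{L^2}$ in $L^2$. This covers adaptive methods as well, by taking for $X$ the design generated by zero data.

It suffices to construct positive semidefinite examples. Adding a small multiple of a Gaussian kernel makes them positive definite and changes the derivative bounds arbitrarily little. It can only enlarge the unit ball and the eigenvalues.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

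**Example 3.5.** For $0<s\le\eta$, choose a finite design in $\{y\in\mathcal X^{\rm sort}:y^d\ge s/2\}$ with $h_\infty\le s$. Let
$$f(x)=\vartheta\Big(\frac2{ds}\sum_ax^a\Big),\qquad\mathcal K(x,y)=f(x)f(y).$$
Then $f\in\mathcal N_X$ and $f(0)=1$, while $L_\nu\lesssim(\sqrt d\,s)^{-\nu}$ and $C_{\mathcal K,\nu}\lesssim(ds)^{-\nu}$. Thus both point-wise bounds in Theorem 3.3 are sharp up to factors depending on $\nu$.

**Theorem 3.6 (Lower bounds).** *Let $n\ge2$ and $d\ge1$.*

(i) *There is a positive definite kernel with $L\le1$ such that every design $X$ of $n$ points satisfies*
$$\sup_{f\in\mathcal N_X}\|f\|_{L^2(\mathbb P)}^2\gtrsim\frac{\underline\rho}{nR_{n,d}^\nu},\qquad\int\sup_{f\in\mathcal N_X}f(x)^2\,d\mathbb P(x)\gtrsim\frac{\underline\rho}{R_{n,d}^\nu}.$$

(ii) *If $\mathcal H^{perm}$ is replaced by $\mathcal H$ in the definition of $\mathcal N_X$, the same statement holds with $n^{1/d}$ in place of $R_{n,d}$.*

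The proof is in the appendix. Part (i) matches Theorem 3.4, so group averaging cannot improve the order achieved by sorting over this class. Part (ii) is the benchmark without invariance.

### 3.3 Probabilistic bounds

The $L^2$ theorem of [4] is proved by integrating a bound on $P_X^2$. This integral is also the mean squared prediction error for a centered Gaussian process with covariance $\mathcal K^{\rm sort}$. We now find its sharp order for independent samples.

**Theorem 3.7.** *If $x_1,\dots,x_n$ are drawn independently from $\mathbb P$, then*
$$\mathbb E\int\sup_{f\in\mathcal H^{perm},\,\|f\|_{\mathcal H}\le1}|f-\hat f_n^{\rm sort}|^2\,d\mathbb P\le\mathbb E\int P_X^2\,d\mathbb P\lesssim\frac{(\bar\rho+\underline\rho^{-\nu/d})L}{R_{n,d}^\nu}.$$

For the uniform measure this matches Theorem 3.6(i), and it is $\lesssim L(\log n)^{-\nu}$ in every dimension. Without invariance, Theorem 3.6(ii) shows that a small error in this criterion requires exponentially many points.

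**Proof:** The first inequality follows from (2). Let $x_{n+1}$ be one more independent sample. Write $W=P_X(x_{n+1})^2\le L$, $R=R_{n,d}$ and $k=\min\{d,\log n\}$. We split $W$ at a threshold $\tau$.

*Values above the threshold.* Condition on $x_{n+1}$. The cube of radius $\eta/q$ around a point of $Y_{\operatorname{sort}x_{n+1},q}$ has probability at least $\underline\rho(2\eta/q)^d$. Sorting is $1$-Lipschitz in the maximum norm and fixes the center of this cube. A sample in the cube therefore stays in it after sorting.

Put $a=2\eta(\underline\rho n)^{1/d}$. By a union bound, (4) holds at $\operatorname{sort}x_{n+1}$ except with probability at most $(M+1)^de^{-(a/q)^d}$. With $\tau_0=6L(2\sqrt d/a)^\nu$, we obtain
$$\Pr(W>\tau_0t^\nu)\le(M+1)^de^{-t^d}\qquad(t\ge1).$$
Indeed, for $t\le a$ we take $q=\lfloor a/t\rfloor$, and for $t>a$ the event is empty.

For $t\ge t_0:=2+2\log(M+1)$ we have $t^d\ge dt$, so this probability is at most $e^{-dt/2}$. By (1), $\tau_0\lesssim\underline\rho^{-\nu/d}Ld^{3\nu/2}R^{-\nu}$. Set $\tau=\min\{L,\tau_0t_0^\nu\}$. Integrating the tail gives
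$$\mathbb E(W-\tau)_+\lesssim\tau_0e^{-d}\lesssim\underline\rho^{-\nu/d}LR^{-\nu}.\tag{5}$$
We also have
$$\tau\lesssim\underline\rho^{-\nu/d}Lk^{3\nu/2}R^{-\nu}.\tag{6}$$
If $k=d$, this is the bound on $\tau_0$. Otherwise it follows from $\tau\le L$, $R\le ek$ and $k\ge\log2$.

*Values below the threshold.* Let $G$ be the Gram matrix of the vectors $\Phi_i=\Phi(\operatorname{sort}x_i)$, $i\le n+1$. By the Schur complement formula, the last diagonal entry of $G(G+\tau I)^{-1}$ is $s/(s+\tau)$, where
$$s=\min_{c\in\mathbb R^n}\Big\{\Big\|\Phi_{n+1}-\sum_{i\le n}c_i\Phi_i\Big\|^2_{\mathcal H}+\tau|c|^2\Big\}\ge W.$$

For any subspace $V\subset\mathcal H$ of dimension at most $m$, the eigenvalues of $G$ after the $m$th sum to at most $\sum_i\operatorname{dist}(\Phi_i,V)^2$. This gives the standard estimate (compare [10, Theorem 1])
$$\operatorname{tr}G(G+\tau I)^{-1}\le m+\tau^{-1}\sum_i\operatorname{dist}(\Phi_i,V)^2.$$
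Choose $V$ to attain the minimum in (7) below. By exchangeability,
$$\mathbb E\min\{W,\tau\}\le2\tau\,\mathbb E\frac W{W+\tau}\le\frac{2\tau m}{n+1}+2\Lambda_m.$$

Take $m=\lceil ne^{-k/2}\rceil\ge\sqrt n$. By (6), the first term is $\lesssim\underline\rho^{-\nu/d}LR^{-\nu}$. By (1), $R_{m,d}\gtrsim R$, so Theorem 4.1 shows that the second term is $\lesssim\bar\rho LR^{-\nu}$. Adding (5) completes the proof. $\square$

For the criterion of Theorem 3.4, the choice of design does matter.

**Proposition 3.8.** *Let $\mathbb P$ be uniform and $n\ge e^d$. There is a kernel with $L\le1$ such that, with probability at least $1/2$, a design of $n$ independent uniform points satisfies*
$$\sup_{f\in\mathcal N_X}\|f\|^2_{L^2(\mathbb P)}\gtrsim d^{\nu/2}\,n^{-1}R_{n,d}^{-\nu}.$$

**Proof:** Let $S(x)=\sum_ax^a$ and choose $t$ with $\mathbb P(S\le t)=1/(2n)$. Since $t^d/d!\ge1/(2n)$, we have $t\gtrsim dn^{-1/d}$. Put $w=t/(2d)\le1$ and
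$$f=(w/\sqrt d)^{\nu/2}\,\vartheta\big((S-t+w)/w\big),\qquad\mathcal K(x,y)=f(x)f(y).$$
Then $L\lesssim1$. With probability at least $1/2$ no sample satisfies $S\le t$, and then $f\in\mathcal N_X$.

Scaling the set $\{S\le t\}$ toward the origin gives
$$\mathbb P(S\le t-w)\ge\Big(1-\frac1{2d}\Big)^d\frac1{2n}\ge\frac1{4n}.$$
Hence $\|f\|^2_{L^2}\gtrsim d^{-\nu/2}n^{-1-\nu/d}$. Use (1) and rescale the kernel. $\square$

The exact order of this criterion under independent sampling is not determined here.

## 4 Decay rates of eigenvalues

The nonzero $\lambda_j^{\rm sort}$ are also the nonzero eigenvalues of $\int\Phi(\operatorname{sort}x)\otimes\Phi(\operatorname{sort}x)\,d\mathbb P$ on $\mathcal H$. The Ky Fan principle therefore gives
$$\Lambda_n=\min_{\dim V\le n}\int\operatorname{dist}(\Phi(\operatorname{sort}x),V)^2\,d\mathbb P(x).\tag{7}$$

**Theorem 4.1.** *For all $n\ge2$ and $d\ge1$,*
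$$\Lambda_n\lesssim\bar\rho LR_{n,d}^{-\nu},\qquad\lambda_n^{\rm sort}\lesssim\bar\rho L\,n^{-1}R_{n,d}^{-\nu}.$$
*If $n\ge C^d$, then $L$ can be replaced by $L_\nu$.*

The proof is in the appendix. For comparison, [4, Theorem 4.1] gives decay of order $n^{-\nu/d}$ for $\lambda_n^{\rm sort}$. Both of our bounds are sharp for the uniform measure, because the kernel constructed for Theorem 3.6(i) has $\lambda_{2n}^{\rm sort}\gtrsim n^{-1}R_{n,d}^{-\nu}$.

## A Supporting results and additional proofs

### Proof of Lemma 3.2

We use Markov's inequality: a polynomial $\psi$ of degree at most $\nu$ on an interval of length $s$ satisfies $\|\psi'\|_\infty\le2\nu^2\|\psi\|_\infty/s$.

Put $i_a=\min\{\lfloor qx^a\rfloor,q-1\}$, $Q=\prod_a[i_a/q,(i_a+1)/q]$ and $\Omega=Q\cap\mathcal X^{\rm sort}$. Translate and rescale so that $Q=[0,1]^d$. Grouping the coordinates with equal $i_a$ shows that $\Omega$ is a product of simplices of the form $\{1\ge y^1\ge\dots\ge y^r\ge0\}$. In these coordinates, define
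$$\Gamma=\Omega\cap M^{-1}\mathbb Z^d,\qquad Y_{x,q}=\{\eta\mathbf 1+(1-2\eta)z:z\in\Gamma\}.$$
Let $p\in\pi_\nu$ and $w\in\Omega$ satisfy $\max_\Omega|p|=|p(w)|=1$.

*Step 1: $p$ is large at a grid point.* Let $V_1,V_2,\dots$ be i.i.d. random vertices of $\Omega$ with mean $w$. Expanding each monomial according to which sample indices coincide shows that
$$\mathbb E\,p\Big(\frac{V_1+\dots+V_m}m\Big)=\psi(1/m)\qquad(m\ge1),$$
where $\psi$ is a polynomial of degree at most $\nu$ with $\psi(0)=p(w)$. In particular, $|\psi(1/m)|\le1$.

Put $m_0=2\nu^2$ and $A=\max_{[0,1/m_0]}|\psi|$. Every point of $[0,1/m_0]$ is within $1/(2m_0^2)$ of some $1/m$ with $m\ge m_0$. Markov's inequality gives $A\le1+\nu^2A/m_0$. Hence $A\le2$, and $|\psi'|\le8\nu^4$ on this interval. It follows that $|\psi(1/M)|\ge3/4$.

The vertices of $\Omega$ have coordinates $0$ or $1$, so an average of $M$ vertices lies in $\Gamma$. Thus $|p(z)|\ge3/4$ for some $z\in\Gamma$.

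*Step 2: $p$ is large at a data point.* By hypothesis, some sorted data point $y$ is within $\eta$ of $\eta\mathbf 1+(1-2\eta)z$. Then $y\in\Omega$ and $\|y-z\|_\infty\le2\eta$.

In each simplex factor, the barycentric coordinates are the gaps $1-y^1,\ y^1-y^2,\dots,\ y^r$. Corresponding gaps of $y$ and $z$ differ by at most $4\eta$. The gaps of $z$ are multiples of $1/M$ with sum one, so at most $M$ of them are nonzero. Hence the vector of gaps of $z$ minus gaps of $y$ has positive part of mass at most $4M\eta$, and its negative part has the same mass.

This holds in every factor, so $z-y=4M\eta(b-b')$ for some $b,b'\in\Omega$. For any $v\in\Omega$, Markov's inequality on the segments $[v,b]$ and $[v,b']$ gives $|\nabla p(v)\cdot(b-b')|\le4\nu^2$. Therefore
$$|p(z)-p(y)|\le16\nu^2M\eta=\tfrac14,$$
and $|p(y)|\ge1/2$.

*Step 3: duality.* We have shown that, for all $p\in\pi_\nu$,
$$|p(x)|\le2\max_{y\in\Omega\cap\operatorname{sort}X}|p(y)|.$$
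By the Hahn–Banach theorem, evaluation at $x$ is represented by weights on $\Omega\cap\operatorname{sort}X$ with $\ell^1$-norm at most $2$. $\square$

### Proof of Theorem 3.6

It suffices to treat Lebesgue measure and to obtain $L\lesssim1$. Put $N=32n$. Let $\delta\in(0,0.4]$ be the absolute constant chosen in Step 3.

*Step 1: a general construction.* Suppose that $q\ge1$, and that $Z:\mathcal X\to\mathbb R^D$ is a smooth map with $D\lesssim N$ and the following two properties.

- **(Z1)** For $|u|\le1$ and $1\le i\le\nu$, the vector $\partial_u^iZ(x)$ has norm $\lesssim q^i$ and has $\lesssim\log N$ nonzero entries.
- **(Z2)** For each $y\in\mathcal X$, the set $\{x:\|Z(x)-Z(y)\|_\infty<\delta\}$ has measure at most $1/N$.

We construct a kernel for which the two lower bounds hold with $q$ in place of $R_{n,d}$, using only functions of $Z$.

Fix a symmetric law on $\mathbb R$ whose characteristic function is smooth and supported in $(-\delta,\delta)$. The normalized self-convolution of a narrow even bump function is such a characteristic function. This law has all moments. Draw $\omega_1,\dots,\omega_N\in\mathbb R^D$ with independent entries from it, and set
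$$g_r=e^{\mathrm i\langle\omega_r,Z\rangle},\qquad\mathcal K(x,y)=\frac1{Nq^\nu}\sum_{r=1}^N\cos\langle\omega_r,Z(x)-Z(y)\rangle.$$

Let $G$ be the Gram matrix of the $g_r$ in $L^2(\mathcal X)$. Its diagonal entries equal $1$. For $r\ne s$, (Z2) gives
$$\mathbb E|G_{rs}|^2=\iint\big|\mathbb Ee^{\mathrm i\langle\omega_1,Z(x)-Z(y)\rangle}\big|^2dx\,dy\le1/N.$$
So $\operatorname{tr}G^2\le4N$ with probability at least $1/2$.

Let $\Theta$ be the largest deviation between the empirical mean over $\omega_1,\dots,\omega_N$ and the expectation, among all monomials of degree $2\nu$. By the Marcinkiewicz–Zygmund inequality, each deviation has $L^{8\nu}$-norm $\lesssim N^{-1/2}$. There are at most $D^{2\nu}$ monomials, so $\mathbb E\Theta\lesssim N^{-1/4}$. We may therefore fix a realization with $\operatorname{tr}G^2\le4N$ and $\Theta\lesssim N^{-1/4}$.

For any $z$ with $\lesssim\log N$ nonzero entries,
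$$\frac1N\sum_r\langle\omega_r,z\rangle^{2\nu}\le C|z|^{2\nu}+\Theta\|z\|_1^{2\nu}\lesssim|z|^{2\nu}.$$
Apply this to $z_i=q^{-i}\partial_u^iZ(x)$. For $j\le\nu$, the chain rule and (Z1) give
$$|\partial_u^j\mathcal K(x,y)|\lesssim q^{j-\nu}\,\frac1N\sum_r\Big(1+\sum_{i=1}^\nu\langle\omega_r,z_i\rangle^{2\nu}\Big)\lesssim1.$$
By polarization, $L\lesssim1$.

Suppose that exactly $b$ eigenvalues of $G$ are at least $1/2$. Their sum is at least $N/2$, because $\operatorname{tr}G=N$. It is at most $\sqrt{4Nb}$, by the Cauchy–Schwarz inequality. Hence $b\ge N/16=2n$.

For any design $X$, there is therefore an $n$-dimensional subspace $E\subset\mathbb C^N$ such that, for $c\in E$, the function $g_c=(Nq^\nu)^{-1/2}\sum_rc_rg_r$ satisfies
$$g_c|_X=0,\qquad\|g_c\|_{L^2}^2\ge\frac{|c|^2}{2Nq^\nu}.$$
The real and imaginary parts of $g_c$ have $\mathcal H$-norm at most $|c|$. One of them gives the first lower bound.

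For the second, let $c_1,\dots,c_n$ be an orthonormal basis of $E$. Since $E$ is closed under multiplication by phases,
$$\sup_{c\in E,\,|c|=1}(\operatorname{Re}g_c(x))^2=\sum_{i=1}^n|g_{c_i}(x)|^2.$$
The integral of the right side is at least $1/(64q^\nu)$.

Finally, $\mathcal K$ dominates $(2Nq^\nu)^{-1}\sum_rg_r\otimes\bar g_r$ as a kernel. So its $2n$th eigenvalue is at least $1/(4Nq^\nu)$. If $Z$ is invariant, then $\mathcal K^{\rm sort}=\mathcal K$, which gives the claim made after Theorem 4.1.

*Step 2: an invariant map satisfying (Z1).* Let $q_0=\lceil4\log_2(2N)\rceil$, and put
$$q=\begin{cases}q_0,&d\ge q_0,\\ \lceil2dN^{1/d}\rceil,&d<q_0.\end{cases}$$
By (1), $q\lesssim R_{n,d}\le n$. In both cases $\min\{d,q\}\le q_0$.

Let $\phi(t)=\exp\big(6-\frac1{t(1-t)}\big)$ on $(0,1)$ and $\phi=0$ elsewhere. Then $\phi\ge1$ on $[\frac14,\frac34]$. For the $2q+1$ indices $j\in\{-\frac12,0,\frac12,\dots,q-\frac12\}$, define
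$$Z_j(x)=\Big(1+\sum_{a=1}^d\phi(qx^a-j)^2\Big)^{1/2}.$$
This map is smooth and permutation invariant.

Call $(j/q,(j+1)/q)$ the $j$th bin. Let $u_{(j)}$ be the restriction of $u$ to the indices $a$ for which $x^a$ lies in that bin. For $1\le i\le\nu$, the $i$th derivative of the vector $(\phi(qx^a-j))_a$ along $u$ has norm $\lesssim q^i|u_{(j)}|^i$.

The derivatives of orders $1,\dots,\nu$ of $y\mapsto|(1,y)|$ have norms bounded independently of the dimension, by homogeneity and rotation invariance of the Euclidean norm. The chain rule thus gives $|\partial_u^iZ_j|\lesssim q^i|u_{(j)}|^i$.

Each coordinate lies in at most two bins. So $\sum_j|u_{(j)}|^{2i}\le2$ for $|u|\le1$, and at most $\min\{2d,2q+1\}\lesssim\log N$ bins are occupied. This proves (Z1).

*Step 3: verification of (Z2).* Let $x$ be uniform and fix $y$.

Suppose first that $d<q_0$. Each $x^a$ lies in a bin $j$ with $Z_j(x)\ge\sqrt2$. If $\|Z(x)-Z(y)\|_\infty<\delta$, then $Z_j(y)>1$, so this bin contains a coordinate of $y$. Thus every $x^a$ is within $1/q$ of a coordinate of $y$. This has probability at most $(2d/q)^d\le1/N$.

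Now suppose that $d\ge q=q_0$. For independent uniform variables $U_a$ on $[0,1]$, let
$$\zeta_m=\Big(1+\sum_{a\le m}\phi(U_a)^2\Big)^{1/2}.$$
Each $\zeta_m$ with $m\ge1$ has a continuous distribution function. By the central limit theorem, $\zeta_m-(m\,\mathbb E\phi(U_1)^2)^{1/2}$ converges in law to a nondegenerate normal variable, and the distribution functions converge uniformly. Hence there is an absolute $\delta\in(0,0.4]$ with
$$\sup_{m\ge1}\sup_{z\in\mathbb R}\Pr(|\zeta_m-z|<\delta)\le\tfrac12.$$

Consider the $q$ disjoint bins with integer index, and condition on which of them contains each $x^a$. The corresponding $Z_j(x)$ are then independent. For an occupied bin, $Z_j(x)$ is distributed as some $\zeta_m$ with $m\ge1$.

The probability that at most $q/4$ of these bins are occupied is at most $2^q4^{-d}\le2^{-q}$. The measure in (Z2) is therefore at most $2^{-q}+2^{-q/4}\le1/N$. This proves (i).

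*Step 4: part (ii).* Take $r=\min\{d,\lceil\log N\rceil\}$, $q=2N^{1/r}\lesssim n^{1/d}$ and $Z(x)=q(x^1,\dots,x^r)$. Then (Z1) is immediate, and (Z2) follows from $(2\delta/q)^r\le1/N$. $\square$

### Proof of Theorem 4.1

By (7), it suffices to bound $\Lambda_n$ for Lebesgue measure and multiply by $\bar\rho$. So let $x$ be uniform on $\mathcal X^{\rm sort}$, and put $x^0=1$ and $x^{d+1}=0$.

*Step 1: independent coordinates.* Start with the integer interval $[0,d+1]$ at level $0$. Split every interval $v=[a,c]$ of length $m_v=c-a\ge2$ at $b=\lfloor(a+c)/2\rfloor$, and place the two halves at the next level. Call the intervals that are split *nodes*, and write $l(v)$ for the level of $v$.

There are $d$ nodes in total, and at most $2^l$ at level $l$. A node at level $l$ has $m_v\le\lceil(d+1)2^{-l}\rceil$. Every nonempty level therefore satisfies $2^l\le d$. Define
$$\ell_v=x^a-x^c,\qquad B_v=(x^a-x^b)/\ell_v.$$

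The gaps of $x$ are distributed as independent exponential variables divided by their sum. For two independent Gamma variables of equal scale, the ratio of one to the sum is independent of the sum. Applying this from the leaves upward shows that the $B_v$ are independent, with $B_v\sim\mathrm{Beta}(b-a,c-b)$. For integers $1\le r\le4\nu$,
$$\mathbb E\ell_v^r=\prod_{i=0}^{r-1}\frac{m_v+i}{d+1+i}\lesssim2^{-l(v)r},\qquad\mathbb E|B_v-\mathbb EB_v|^r\lesssim m_v^{-r/2}.\tag{8}$$
The second bound holds because $B_v$ is sub-Gaussian with variance proxy at most $1/(4(m_v+1))$ [14].

The variables $B=(B_v)$ determine $x=T(B)$, where $T$ maps $[0,1]^d$ into $\mathcal X^{\rm sort}$. Inside a node $v=[a,c]$,
$$x^i=x^a-\ell_vB_v\theta_i\quad(a<i\le b),\qquad x^i=x^c+\ell_v(1-B_v)\theta_i\quad(b<i<c).$$
Here $\theta_i\in[0,1]$ depends only on the descendants of $v$, while $x^a$, $x^c$ and $\ell_v$ depend only on its ancestors. Consequently, when all variables outside level $l$ are fixed, $T$ is affine in the remaining ones:
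$$T(B)=T_0+\sum_{l(v)=l}B_vu_v,\qquad|u_v|\le\ell_v\sqrt{m_v}.\tag{9}$$

*Step 2: approximation in one variable.* Fix a node $v$, and put $\xi(t)=\sqrt{m_v}\,(t-\mathbb EB_v)$ for $t\in[0,1]$. For $A=2^j$ with $j\ge0$, partition $[0,1]$ as follows. For each $1\le i\le\lfloor\sqrt A\rfloor$, cut both intervals $\{i-1\le\pm\xi<i\}$ into $\lceil A/i^2\rceil$ equal pieces, and intersect these with $[0,1]$. The remainder forms one more piece.

There are at most $7A$ pieces. Let $\mathcal W_{v,j}$ be the space of functions that are polynomials of degree less than $\nu$ on each piece.

Fix the other variables, so that $F:=\Phi\circ T$ is a function of $t=B_v$ and $T$ traces a line segment. On each nondegenerate piece other than the remainder, interpolate $F$ at $\nu$ equally spaced points. Such a piece has $\xi$-length at most $(1+|\xi(t)|)^2/A$ for every $t$ in it. By Lemma 2.1(i) and (9), the squared error is $\lesssim L_\nu(\ell_v/A)^\nu(1+|\xi|)^{2\nu}$.

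On the remainder, extrapolate from $\nu$ equally spaced points in a subinterval of $[0,1]$ that contains $\mathbb EB_v$ and has $\xi$-length one. The Lagrange coefficients are $\lesssim(1+|\xi|)^{\nu-1}$. Lemma 2.1(i), centered at $t=\mathbb EB_v$, shows that the squared error is $\lesssim L_\nu\ell_v^\nu(1+|\xi|)^{2\nu}$. On this piece, $(1+|\xi|)^2\ge A$.

In both cases the squared error is
$$\lesssim L_\nu(\ell_v/A)^\nu(1+|\xi|)^{4\nu}.\tag{10}$$

Apply Gram–Schmidt to the constant function and then to $\mathcal W_{v,0},\mathcal W_{v,1},\dots$ in turn. This gives an orthonormal system $e_{v,0}=1,e_{v,1},\dots$ for the law of $B_v$, with
$$\mathcal W_{v,j}\subset\operatorname{span}\{e_{v,i}:i<C_02^j\},\qquad C_0=14\nu.$$
The system is complete, because the mesh of the partitions tends to zero.

Expand $F$ in the product basis, and define a finite measure $\mu$ on multi-indices:
$$F=\sum_\alpha F_\alpha\prod_ve_{v,\alpha_v}(B_v),\qquad\mu(S)=\sum_{\alpha\in S}\|F_\alpha\|_{\mathcal H}^2.$$
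Taking expectations in (10) and using (8), we obtain
$$\mu\{\alpha_v\ge C_02^j\}\lesssim L_\nu2^{-(l(v)+j)\nu}\qquad(j\ge0).\tag{11}$$

*Step 3: interactions within one level.* Let $N_l(\alpha)$ be the number of nodes $v$ at level $l$ with $\alpha_v\ne0$. We claim that, for integers $1\le j\le\nu$ and $t\ge j$,
$$\mu\{N_l\ge t\}\lesssim L_j(t2^l)^{-j/2}.\tag{12}$$

Color the nodes of level $l$ independently and uniformly with $t$ colors. Let $\mathbb E_i$ integrate out the variables of color $i$. Then $\|\prod_{i\le j}(I-\mathbb E_i)F\|_{L^2}^2$ is the $\mu$-mass of those $\alpha$ whose support contains each of the first $j$ colors.

If $N_l(\alpha)\ge t$, the support of $\alpha$ contains $j$ disjoint groups of $\lfloor t/j\rfloor\ge t/(2j)$ nodes at level $l$. With probability at least $(1-e^{-1/(2j)})^j$, the $i$th group contains color $i$ for every $i\le j$. Thus
$$\mu\{N_l\ge t\}\lesssim\mathbb E_{\rm colors}\Big\|\prod_{i\le j}(I-\mathbb E_i)F\Big\|_{L^2}^2.$$

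Let $B'$ be an independent copy of $B$, and put $w_i=\sum_{v\text{ of color }i}(B'_v-B_v)u_v$. By (9), $\prod_{i\le j}(I-\mathbb E_i)F$ is the average over $B'$ of the iterated difference in Lemma 2.1(ii) at $z=T(B)$. Jensen's inequality gives
$$\mu\{N_l\ge t\}\lesssim L_j\,\mathbb E\prod_{i\le j}|w_i|.$$

Given the colors and the other levels, the $w_i$ are independent. By (8) and (9), the conditional mean of $|w_i|^2$ is $\lesssim\sum_{v\text{ of color }i}\ell_v^2$. A node has only one color, and $j$ distinct nodes receive prescribed colors with probability $t^{-j}$. Hence
$$\mathbb E\prod_{i\le j}|w_i|^2\lesssim t^{-j}\,\mathbb E\Big(\sum_{l(v)=l}\ell_v^2\Big)^j\lesssim(t2^l)^{-j},$$
where the last step uses Minkowski's inequality and (8). The Cauchy–Schwarz inequality now proves (12).

*Step 4: truncation.* Let $q=2^p$ for an integer $p\ge0$, and in this proof put $k=\min\{q,d\}$. Call a level *deep* if $l>p$. Nonempty deep levels exist only if $q<d$, in which case $k=q$.

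Let $J_v(\alpha)$ be the least integer $j\ge0$ with $\alpha_v<C_02^{|p-l(v)|+j}$. Let $S$ consist of the multi-indices that satisfy:

- **(a)** $\sum_vJ_v\le k$;
- **(b)** $N_l<t_l:=\nu+\lceil q2^{-(l-p)/2}\rceil$ for $p<l\le2\nu p$;
- **(c)** $N_l=0$ for $l>2\nu p$.

By (11), the mass of the multi-indices violating (a) is at most
$$\frac1k\sum_v\sum_{j\ge0}\mu\{J_v>j\}\lesssim\frac{L_\nu}k\sum_v2^{-(l(v)+|p-l(v)|)\nu}\lesssim L_\nu q^{-\nu}.$$
For the last step, there are at most $2k$ nodes with $l(v)\le p$, and each contributes $q^{-\nu}$ to the sum. The deep levels, if present, contribute at most $q^{1-\nu}\sum_{i\ge1}2^{i-2i\nu}\le kq^{-\nu}$.

By (12) with $j=\nu$, the mass violating (b) is
$$\lesssim L_\nu q^{-\nu}\sum_{i\ge1}2^{-i\nu/4}\lesssim L_\nu q^{-\nu}.$$
By (12) with $j=t=1$, the mass violating (c) is
$$\lesssim L_1\sum_{l>2\nu p}2^{-l/2}\lesssim L_1q^{-\nu}.$$
For $V=\operatorname{span}\{F_\alpha:\alpha\in S\}$, we conclude that
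$$\mathbb E\operatorname{dist}(\Phi(x),V)^2\le\mu(S^c)\lesssim Lq^{-\nu}.\tag{13}$$
If $q\ge d$, conditions (b) and (c) are vacuous, and (13) holds with $L_\nu$ in place of $L$.

*Step 5: counting.* For $\alpha\in S$, call a node *active* if $l(v)\le p$ or $\alpha_v\ne0$. Since $p^2\lesssim q$,
$$\sum_{p<l\le2\nu p}(l-p)t_l\lesssim q.\tag{14}$$
So the active set $\mathcal A$ has $\lesssim k$ elements.

Given $\mathcal A$, condition (a) leaves at most $2^{|\mathcal A|+k}$ choices of $(J_v)$. For each choice there are at most $C_0^{|\mathcal A|}2^k\prod_{v\in\mathcal A}2^{|p-l(v)|}$ multi-indices. Therefore
$$|S|\le C^k\sum_{\mathcal A}\prod_{v\in\mathcal A}2^{|p-l(v)|},$$
where the sum runs over the active sets allowed by (b) and (c). This sum factors over the levels.

A deep level $l=p+i\le2\nu p$ contributes
$$\sum_{|\mathcal A_l|<t_l}2^{i|\mathcal A_l|}\le8^{it_l}\sum_{\mathcal A_l}4^{-i|\mathcal A_l|}\le8^{it_l}(1+4^{-i})^{q2^i}\le8^{it_l}e^{q2^{-i}},$$
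where $\mathcal A_l$ ranges over sets of nodes at that level. By (14), all deep levels together contribute at most $C^k$.

For the other levels, put $p'=\lfloor\log_2k\rfloor$. Their nodes satisfy $l(v)\le p'$. Moreover, either $p=p'$ or there are exactly $d=k$ such nodes. Hence
$$\sum_{l(v)\le p}(p-l(v))\le k(p-p')+\sum_{l\le p'}2^l(p'-l)\le k(p-p')+2k.$$
These levels thus contribute at most $(8q/k)^k$. Altogether, for some $C_1$,
$$\dim V\le|S|\le(C_1q/k)^k\le(1+C_1q/d)^d.\tag{15}$$
The last inequality is immediate for $q\ge d$. For $q<d$ it follows from $(1+C_1)^{q/d}\le1+C_1q/d$.

*Step 6: conclusion.* If $R_{n,d}<C_1$, the bound $\Lambda_n\le L_0$ suffices. Otherwise, let $q$ be the largest power of two with $C_1q\le R_{n,d}$. Since $(1+R_{n,d}/d)^d=n$, (15) gives $\dim V\le n$. Then (7) and (13) give $\Lambda_n\lesssim LR_{n,d}^{-\nu}$. If $n\ge(1+2C_1)^d$, then $q\ge d$, and $L_\nu$ may replace $L$.

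Finally, for $n\ge6$, apply $\lambda_n^{\rm sort}\le\Lambda_m/(n-m)$ with $m=\lfloor n/2\rfloor$, and use (1). For $n<6$, use $\lambda_n^{\rm sort}\le L_0$. $\square$
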